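\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}

\title{Exact multiplicative complexity of rank-one tropical optimization by max-plus straight-line programs, with application to project scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krivulin and Gubanov solved a constrained tropical optimization problem with a rank-one objective in closed form, evaluated the solution in $O(n^{3})$ operations, and applied it to project scheduling. We determine how far the evaluation of the minimum can be improved by arbitrary max-plus straight-line programs. These programs have no branching, inversion or roots, and must be correct for all consistent real data. We prove that the least number of tropical multiplications is exactly $(n^{3}+3n^{2}-n)/3$ for every $n$. The result follows from a lower bound for networks, in which each directed triangle costs one multiplication. For symmetric sparsity patterns without box constraints, the bound is attained if and only if the pattern is chordal. For the minimum makespan and the minimum deviation of start times under full matrices of ``start--start'', ``start--finish'' and ``finish--start'' lags, the least number of multiplications is $4n^{3}/3+O(n^{2})$. A vaccination project serves as an illustration.

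\medskip
\textbf{Key-Words:} max-plus algebra, tropical optimization, straight-line program, lower bound, chordal graph, temporal project scheduling.

\medskip
\textbf{MSC (2020):} 90C24, 15A80, 68Q17, 90B35
\end{abstract}

\section{Introduction}

A temporal scheduling problem asks for start and finish times of activities that respect given time lags and deadlines and minimize a criterion such as the makespan \cite{NSZ}. Tropical algebra solves many of these problems by formulas. A formula prescribes one sequence of operations for all data, and its cost is the number of these operations.

The minimum of a conjugate quadratic form $\bm{x}^{-}\bm{A}\bm{x}$ in $n$ unknowns under linear and box constraints has a formula that can be evaluated in $O(n^{5})$ operations \cite{K17}. Krivulin and Gubanov \cite{KG} showed that for a matrix $\bm{A}$ of rank one, the formula reduces to a tropical polynomial that takes $O(n^{3})$ operations. They used it to minimize the makespan and the deviation of start times. This raises the question of the cheapest evaluation that any further simplification of this kind could give.

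The standard model for such questions is the straight-line program over a semiring, also called a tropical circuit \cite{JS,Mahr,Jukna}. Cubic lower bounds are classical for the matrix product and for all-pairs path problems \cite{Kerr,Jukna}. Those problems have about $n^{2}$ outputs, whereas the minimum in \cite{KG} is a single entry of a Kleene star. Jerrum and Snir \cite{JS} found exact multiplication counts for several homogeneous polynomials. A program for our minimum, however, may produce many redundant monomials, since a walk with cycles does no harm when the constraints are consistent.

For one source, cubic bounds have been published in restricted models. Jukna and Schnitger \cite{JSch} treat branching programs for walks with a bounded number of arcs. Eppstein \cite{Epp} considers fixed sequences of Bellman--Ford relaxations, and Hu and Kozma \cite{HK} show that these need $(1/2-o(1))n^{3}$ steps. The last bound does not extend to general programs, because Gaussian elimination \cite{Carre} uses about $n^{3}/3$ multiplications. We know of no published superquadratic bound for a single entry that holds for all programs.

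In this paper, we find the exact count. We consider programs that use only tropical addition and multiplication and are correct for all consistent real data, with lags of either sign. The minimum in the rank-one problem of \cite{KG} then requires exactly $(n^{3}+3n^{2}-n)/3$ multiplications. Each of the two scheduling problems of \cite{KG} requires $4n^{3}/3+O(n^{2})$ when all lag matrices are full. The multiplication counts of the procedures in \cite{KG} can thus be reduced asymptotically by factors of nine and three, and no further. We also address the suggestion in \cite{KG} to exploit sparse matrices. For every symmetric pattern without box constraints we give a lower bound, and show that it is attained precisely for chordal patterns.

All lower bounds come from one theorem about networks. Its main difficulty is that a program may multiply pieces of a path that are far apart, so that one multiplication serves many different paths in different ways. We show that these ways, averaged over all orderings of the vertices, are never worth more than one step of elimination. The proof borrows three ideas. Weights generated by potentials are used to fix the divergence of computed quantities, as in \cite{Cai}. A part of the computation is reversed, as in the transposition of linear programs and in \cite{BS}. The count of orderings with a rotated triple adapts the argument for tight paths in hypergraphs \cite{FJKMV,MV}.

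Section~\ref{S-PSP} states the scheduling problems, and Section~\ref{S-TA} introduces the algebra and the model of computation. The lower bound is proved in Section~\ref{S-LB}. It is applied to tropical optimization in Section~\ref{S-TOP} and to scheduling in Section~\ref{S-CPSP}. Section~\ref{S-AVS} gives an example, and Section~\ref{S-C} discusses the limits of the results.

\section{Project scheduling problems}
\label{S-PSP}

We use the model of \cite{KG}. Activity $i=1,\ldots,n$ has start time $x_{i}$ and finish time $y_{i}$. The data are the ``start--start'' lags $b_{ij}$, ``start--finish'' lags $c_{ij}$, ``finish--start'' lags $d_{ij}$, release times $g_{i}$, release deadlines $h_{i}$ and completion deadlines $f_{i}$. A schedule must satisfy, for all $i$,
\begin{equation}
\begin{gathered}
\max_{j}(b_{ij}+x_{j})\leq x_{i},
\qquad
\max_{j}(c_{ij}+x_{j})=y_{i},
\qquad
\max_{j}(d_{ij}+y_{j})\leq x_{i},
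\\
g_{i}\leq x_{i}\leq h_{i},
\qquad
y_{i}\leq f_{i}.
\end{gathered}
\label{E-constraints}
\end{equation}
The \emph{makespan problem} is to minimize $\max_{i}y_{i}-\min_{i}x_{i}$ under these constraints. The \emph{deviation problem} is to minimize $\max_{i}x_{i}-\min_{i}x_{i}$.

\section{Tropical algebra}
\label{S-TA}

\subsection{Max-plus algebra and straight-line programs}

Max-plus algebra is the set $\mathbb{R}\cup\{-\infty\}$ with addition $a\oplus b=\max(a,b)$ and multiplication $a\otimes b=a+b$. Matrix operations are defined by the usual rules, and $\otimes$ is omitted in them. For a real column vector $\bm{x}$, the row vector $\bm{x}^{-}$ has entries $-x_{i}$. For a matrix $\bm{B}$ of order $n$, we write $\bm{B}^{\ast}=\bm{I}\oplus\bm{B}\oplus\cdots\oplus\bm{B}^{n-1}$.

The rank-one problem is
\begin{equation}
\min_{\bm{x}\in\mathbb{R}^{n}}\ \bm{x}^{-}\bm{p}\bm{q}^{-}\bm{x};
\qquad
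\bm{B}\bm{x}\leq\bm{x},
\quad
\bm{g}\leq\bm{x}\leq\bm{h}.
\label{P-rankone}
\end{equation}
For real data with consistent constraints, its minimum is \cite[Section~4.2]{KG}
\begin{equation}
\theta
=
\bm{q}^{-}\bm{B}^{\ast}\bm{p}
\oplus
\bigoplus_{0\leq i+j\leq n-2}
(\bm{h}^{-}\bm{B}^{i}\bm{p})(\bm{q}^{-}\bm{B}^{j}\bm{g}).
\label{E-theta}
\end{equation}

A \emph{program} is a finite sequence of steps, the last of which is the output. Each step is an input, a constant, the tropical sum of two earlier steps, or the tropical product of two or more earlier steps, with repetitions allowed. A product step counts as one multiplication whatever its number of factors. Our upper bounds use two factors only, so all results also hold if products must be binary.

For the problems in this paper, the inputs are the entries of the given matrices and of those vectors among $\bm{p}$, $\bm{q}^{-}$, $\bm{g}$, $\bm{h}^{-}$, $\bm{f}^{-}$ that occur. A program must output the minimum for all real inputs that make the constraints consistent. It need not test consistency. The \emph{multiplicative complexity} of a problem is the least number of multiplications in such a program.

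\subsection{Networks and elimination}

A \emph{network} is a finite digraph with nonempty vertex sets $S$ and $T$ such that every vertex is reachable from $S$. Loops are allowed, but parallel arcs are not. Each arc $(a,b)$ has its own real input $w_{ab}$, called its weight. Paths have no repeated vertices and may have no arcs. The weights are \emph{consistent} if no cycle has positive total weight. In that case, the \emph{value} $\theta(w)$ of the network is the largest weight of a path from $S$ to $T$.

The next fact is standard in temporal scheduling \cite{NSZ}.

\begin{lemma}
\label{L-value}
The system $z_{a}+w_{ab}\leq z_{b}$, taken over all arcs, is solvable if and only if the weights are consistent. The minimum of $\max_{v\in T}z_{v}-\min_{v\in S}z_{v}$ over its solutions is then $\theta(w)$.
\end{lemma}
\begin{proof}
Summation along cycles shows that consistency is necessary. Summation along paths shows that the objective is at least $\theta(w)$. For consistent weights, let $z_{v}$ be the largest weight of a walk from $S$ to $v$, which is attained by a path. This is a solution with $\min_{S}z_{v}\geq0$ and $\max_{T}z_{v}=\theta(w)$.
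\end{proof}

Our upper bounds use Gaussian elimination \cite{Carre}. Let $S=\{s\}$ and $T=\{t\}$, where $s\ne t$. To eliminate a vertex $k\ne s,t$, we put
\begin{equation*}
w_{ij}\leftarrow w_{ij}\oplus(w_{ik}\otimes w_{kj})
\end{equation*}
for every pair of arcs $(i,k)$, $(k,j)$ with $i,k,j$ distinct, and then delete $k$. If the arc $(i,j)$ is absent, it is created with weight $w_{ik}\otimes w_{kj}$.

Each new path or cycle expands into an old walk of the same weight. Each old path from $s$ to $t$ contracts into a new path of at least the same weight. Hence consistency and the value are preserved. When only $s$ and $t$ remain, the value is $w_{st}$.

\section{A lower bound for networks}
\label{S-LB}

Fix a network and distinct vertices $s\in S$ and $t\in T$. Let $W\ne\emptyset$ and $U$ be disjoint sets of vertices other than $s,t$, such that
\begin{enumerate}
\item[(i)] both $(s,v)$ and $(v,t)$ are arcs for every $v\in W$;
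\item[(ii)] no arc joins two distinct vertices of $U$.
\end{enumerate}
Let $H$ be the digraph induced on $V=W\cup U$, with loops removed. Denote by $m$ the number of arcs of $H$ with both ends in $W$, and by $\Delta$ the number of directed cycles of length three in $H$.

\begin{theorem}
\label{T-main}
Under conditions (i) and (ii), every program that outputs $\theta(w)$ for all consistent real weights has at least
\begin{equation*}
N=|W|+m+\Delta
\end{equation*}
multiplications and at least $(N-1)/2$ additions.

Suppose further that $H$ has a directed cycle of length at least four within $W$, such that $(c,a)$ is not an arc whenever $a,b,c$ are consecutive on the cycle. Then the program has more than $N$ multiplications.
\end{theorem}

The proof occupies the rest of this section. We first replace the program by a list of rules for assembling paths. We then bound the number of ways in which one rule can be used, and finish by counting over all orderings of $V$.

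\subsection{Programs and derivations}

A \emph{route} is a path $P$ in $H$ whose first and last vertices lie in $W$; it may be a single vertex. We write paths as words of vertices, so that $sP$ and $sPt$ are paths in the network. Let $\eps_{v}$ be the ordinary unit vector of a vertex $v$. The \emph{boundary} of a multiset $E$ of arcs is
\begin{equation*}
\partial E=\sum_{(a,b)\in E}(\eps_{b}-\eps_{a}).
\end{equation*}
Different sets of arcs of one path have different boundaries. In particular, only the empty set among them has boundary zero.

A \emph{rule} is a list of at least two nonzero vectors, called its parts. A \emph{scheme} is a finite sequence of rules, numbered from $1$. A \emph{derivation} of a path in a scheme is a rooted tree with three properties:
\begin{itemize}
\item the leaves are the arcs of the path, each taken once;
\item each inner node is labelled by a rule, whose parts are the boundaries of the sets of arcs below the children of the node;
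\item the numbers of the rules strictly increase towards the root.
\end{itemize}
A path with one arc is derived by a single leaf.

\begin{lemma}
\label{L-scheme}
If a program with $M$ multiplications outputs $\theta(w)$ for all consistent weights, then some scheme of at most $M$ rules derives $sPt$ for every route $P$.
\end{lemma}
\begin{proof}
An \emph{expansion} is a tree obtained by unfolding the program from its output, keeping one operand at each occurrence of a sum and all factors at each product. Let $E$ be the multiset of arcs at its leaves, $w(E)$ their total weight, and $\gamma$ the ordinary sum of its constants. By distributivity, the output is the maximum of $\gamma+w(E)$ over the finitely many expansions.

Take a route $P$. Put $\phi_{s}=-1$, $\phi_{t}=1$, and $\phi_{v}=0$ for other $v$. Consider the weights $w_{ab}=\phi_{b}-\phi_{a}-\eta_{ab}$, where all $\eta_{ab}$ are positive, their sum along $sPt$ is less than $1$, and $\eta_{ab}>1$ for arcs outside $sPt$. These weights are consistent and form a nonempty open set. The path $sPt$ has weight greater than $1$, and every other path has weight at most $1$. Thus the output equals $w(sPt)$ on this set.

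An open set cannot be covered by finitely many proper affine subspaces. Hence some expansion has $\gamma=0$ and contains exactly the arcs of $sPt$, each once. We fix one such expansion for each route.

Now let $\phi$ be any vector with $\phi_{s}<\phi_{v}<\phi_{t}$ for all $v\ne s,t$. For $\lambda>0$, the weights $w_{ab}=\lambda(\phi_{b}-\phi_{a})$ are consistent and have value $\lambda(\phi_{t}-\phi_{s})$. Letting $\lambda\to\infty$, we see that every expansion with finite $\gamma$ satisfies
\begin{equation}
\langle\partial E,\phi\rangle\leq\phi_{t}-\phi_{s}.
\label{I-phi}
\end{equation}

Take two occurrences of the same step in the fixed expansions, with the sets of arcs $E_{1}$ and $E_{2}$ below them. Replacing either subtree by the other gives an expansion with finite $\gamma$. The two resulting boundaries are $\eps_{t}-\eps_{s}\pm(\partial E_{1}-\partial E_{2})$. By \eqref{I-phi}, the vector $\partial E_{1}-\partial E_{2}$ is orthogonal to an open set of vectors $\phi$, and so is zero. Every step that occurs therefore has a well-defined boundary.

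For each product step that occurs, list the nonzero boundaries of its factors. Keep the lists of length at least two, in the order of the program. In each fixed expansion, delete the subtrees without arcs and suppress the nodes with one child. The result is a derivation in this scheme.
\end{proof}

\begin{lemma}
\label{L-reverse}
If a scheme of at most $M$ rules derives $sPt$ for every route $P$, then some scheme of at most $M-|W|$ rules derives $sP$ for every route $P$.
\end{lemma}
\begin{proof}
Fix the derivations and remove unused rules. Each rule now has at most one part with a nonzero coordinate at $t$. Call the rule \emph{terminal} if it has one.

Let $\alpha_{1},\ldots,\alpha_{f}$ be the parts of a terminal rule. Replace the part that involves $t$ by
\begin{equation*}
\alpha_{0}=\eps_{t}-\eps_{s}-\alpha_{1}-\cdots-\alpha_{f}.
\end{equation*}
Omit $\alpha_{0}$ if it is zero, and discard the rule if only one part remains. The new scheme consists of the nonterminal rules in their old order, followed by the modified terminal rules in reverse order. For each $v\in W$, the derivation of $svt$ uses a rule with the parts $\eps_{v}-\eps_{s}$ and $\eps_{t}-\eps_{v}$. These $|W|$ rules are all discarded.

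In the derivation of $sPt$, the nodes with terminal rules are the ancestors $u_{1},\ldots,u_{r}$ of the last arc, listed from the root down. We build trees $T_{1},\ldots,T_{r}$ in turn. The root of $T_{j}$ receives those child subtrees of $u_{j}$ that do not contain the last arc, and also $T_{j-1}$ if $j>1$. If the root of $T_{1}$ has one child, it is suppressed.

For $j>1$, the leaves of $T_{j-1}$ are the arcs that are not below $u_{j}$. Their boundary is the vector $\alpha_{0}$ of the rule at $u_{j}$. For $j=1$, that vector is zero. Hence each new root can be labelled by the corresponding modified rule. The labels increase upwards in the new order, and $T_{r}$ derives $sP$.
\end{proof}

\subsection{Readings of a rule}

From now on, fix a scheme of $K$ rules that derives $sP$ for every route $P$. The \emph{support} of a rule is the set of vertices of $V$ at which some part is nonzero.

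Consider a derivation of $sP$, where $P=v_{1}\ldots v_{\ell}$ is a route, and let $e_{i}$ be the arc that enters $v_{i}$. Take an inner node whose rule has the parts $\alpha_{1},\ldots,\alpha_{f}$. Give colour $j$ to the arcs below the child with boundary $\alpha_{j}$. Give colour $0$ to all other arcs, and to a dummy arc $e_{\ell+1}$ that leaves $v_{\ell}$.

The support consists exactly of the vertices at which the colour changes. At such a vertex $v$, the entering colour is the index $j$ with $\alpha_{j}(v)=1$, and the leaving colour is the index $j$ with $\alpha_{j}(v)=-1$. In either case the colour is $0$ if there is no such index. The colour of $e_{1}$ is found in the same way from the coordinates at $s$. Thus all these colours depend only on the rule.

The order in which $P$ visits the support is the \emph{reading} at the node. The readings of a rule are all orders that arise in this way, over all routes and derivations.

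\begin{lemma}
\label{L-readings}
A rule whose support has $k\geq3$ vertices has at most $(k-2)!$ readings.
\end{lemma}
\begin{proof}
Assume that the rule has a reading. Let $d_{j}$ be the number of support vertices with entering colour $j$, so that $d_{0}+\cdots+d_{f}=k$. Each of $d_{1},\ldots,d_{f}$ is positive, because these colours occur and the final colour is $0$.

A reading is determined by the orders it induces on these $f+1$ classes. Indeed, we can start with the colour of $e_{1}$, take the first unused vertex in the class of the current colour, pass to its leaving colour, and repeat. There are therefore at most $d_{0}!\cdots d_{f}!$ readings. Since $a!\,b!\leq(a+b-1)!$ for $a,b\geq1$, this product is at most $(k-2)!$ whenever three of the numbers $d_{j}$ are positive.

Otherwise $f=2$ and $d_{0}=0$. The colours $1$ and $2$ then alternate until the last support vertex. This is the only vertex with leaving colour $0$, so it is last in every reading. We may assume that its entering colour is $2$. As $k\geq3$, we have $d_{2}\geq2$, and the number of readings is at most $d_{1}!\,(d_{2}-1)!\leq(k-2)!$.
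\end{proof}

A support vertex is a \emph{junction} if its entering and leaving colours are both nonzero. The last vertex of a reading is never a junction. For each reading of each rule that has a junction other than its first vertex, we choose one such junction $b$ once and for all. If $a$ precedes $b$ and $c$ follows $b$ immediately in the reading, we call $abc$ the \emph{window} of the reading. The other readings have no window.

A \emph{relaxation} of an arc $(b,c)$ of $H$ is a rule with the two parts $\eps_{b}-\eps_{s}$ and $\eps_{c}-\eps_{b}$. Let $I_{bc}$ be the set of numbers of such rules in the scheme. For a path $P=v_{1}\ldots v_{\ell}$ in $H$ with $\ell\geq2$, put
\begin{equation*}
\tau(P)=\min\{r_{\ell-1}:\ r_{1}<\cdots<r_{\ell-1},\ r_{i}\in I_{v_{i}v_{i+1}}\text{ for all }i\},
\end{equation*}
where the minimum of the empty set is $\infty$.

\begin{lemma}
\label{L-comb}
Let $P$ be a route with at least two vertices. Suppose that no reading that is a subsequence of $P$ has a window formed by three consecutive vertices of $P$. Then $\tau(P)<\infty$.
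\end{lemma}
\begin{proof}
Take a derivation of $sP$. For $1\leq i<\ell$, let $u_{i}$ be the lowest common ancestor of $e_{i}$ and $e_{i+1}$. Then $v_{i}$ is a junction at $u_{i}$. If the reading at $u_{i}$ has no window, then $v_{i}$ is its first vertex, so that
\begin{equation}
e_{1},\ldots,e_{i}\ \text{lie below one child of}\ u_{i}.
\label{E-prefix}
\end{equation}

Suppose that the reading at some node has a window. Choose a lowest such node $u$, with window $abc$. The arcs between $a$ and $b$ have one nonzero colour at $u$, and so lie below one child of $u$. The same holds for the arcs between $b$ and $c$.

If a vertex $v_{i}$ lay strictly inside either stretch, then $u_{i}$ would belong to the subtree of that child. By the choice of $u$, property \eqref{E-prefix} would hold, and $e_{1},\ldots,e_{i}$ would have one colour at $u$. This is impossible, because the colour changes at $a$, which precedes $v_{i}$. Hence $a,b,c$ are consecutive on $P$, contrary to the assumption.

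It follows that \eqref{E-prefix} holds for every $i$. In particular, $u_{i-1}$ is a proper descendant of $u_{i}$ for $1<i<\ell$. As the whole tree has $\ell$ leaves, $u_{i}$ has at most $i+1$ leaves below it. Its children therefore carry exactly $\{e_{1},\ldots,e_{i}\}$ and $\{e_{i+1}\}$. The rule at $u_{i}$ is a relaxation of $(v_{i},v_{i+1})$, and the numbers of these rules increase with $i$.
\end{proof}

\subsection{Counting over orderings}

\begin{proof}[Proof of Theorem~\ref{T-main}]
By Lemmas~\ref{L-scheme} and~\ref{L-reverse}, the bound on multiplications follows once we show that $K\geq m+\Delta$. Let $K_{2}$ be the number of relaxations, and $K_{3}$ the number of rules whose support has at least three vertices. Then $K_{2}+K_{3}\leq K$. Lemma~\ref{L-comb} gives $I_{bc}\ne\emptyset$ for every arc within $W$. This settles the case $|V|\leq2$, so we assume that $\nu=|V|\geq3$.

\emph{Blocked positions.}
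A \emph{position} $(\sigma,abc,\rho)$ is an ordering $\sigma abc\rho$ of $V$ with three consecutive vertices marked. The words $\sigma$ and $\rho$ may be empty. The position is \emph{blocked} if some reading with window $abc$ is a subsequence of $\sigma abc\rho$.

To count the positions blocked by one reading of length $k$, treat its window as a single symbol. We must then order $\nu-2$ symbols, of which $k-2$ have a prescribed relative order. There are $(\nu-2)!/(k-2)!$ ways to do so. By Lemma~\ref{L-readings},
\begin{equation}
\#\{\text{blocked positions}\}\leq(\nu-2)!\,K_{3}.
\label{I-blocked}
\end{equation}

\emph{Admissible paths.}
Let $\sigma bc\rho$ be an ordering of $V$ in which $(b,c)$ is an arc. A path $P$ in $H$ is \emph{admissible} for $(\sigma,bc,\rho)$ if
\begin{enumerate}
\item[(a)] it starts in $W$, ends with $bc$, and is a subsequence of $\sigma bc$;
\item[(b)] no reading that is a subsequence of the word $P\rho$ has a window formed by three consecutive vertices of $P$.
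\end{enumerate}
Let $F(\sigma,bc,\rho)$ be the largest value of $\tau$ on admissible paths, or $0$ if there are none. If $b\in W$, then the path $bc$ is admissible and $F>0$. If $c\in W$, then $F<\infty$ by Lemma~\ref{L-comb}.

A path that is admissible for $(\sigma,bc,a\rho)$ is also admissible for $(\sigma a,bc,\rho)$. Hence
\begin{equation}
F(\sigma a,bc,\rho)\geq F(\sigma,bc,a\rho).
\label{I-skip}
\end{equation}

Next, suppose that $(a,b)$ and $(b,c)$ are arcs, the position $(\sigma,abc,\rho)$ is not blocked, and $F(\sigma,ab,c\rho)>0$. We claim that
\begin{equation}
F(\sigma a,bc,\rho)>F(\sigma,ab,c\rho).
\label{I-extend}
\end{equation}
Let $P$ attain the right-hand side. The path $Pc$ satisfies (a) for $(\sigma a,bc,\rho)$. Condition (b) concerns the same word $Pc\rho$ as before, and the only new consecutive triple is $abc$. A reading that violated (b) at this triple would be a subsequence of $\sigma abc\rho$ and would block the position. So $Pc$ is admissible. By (ii), one of $b,c$ lies in $W$, and hence one of $\tau(P)$, $\tau(Pc)$ is finite. The definition of $\tau$ then gives $\tau(Pc)>\tau(P)$, which proves \eqref{I-extend}.

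\emph{Rising positions.}
Call a position $(\sigma,abc,\rho)$ \emph{rising} if $(b,c)$ is an arc and \eqref{I-skip} is strict. Fix an arc $(b,c)$ and one of the $(\nu-2)!$ orderings of the other vertices. Move the pair $bc$ through this ordering from left to right. By \eqref{I-skip}, the values of $F$ do not decrease, and their strict increases correspond to the rising positions.

If $b,c\in W$, these values lie in $I_{bc}$, so there are at most $|I_{bc}|-1$ increases. If $b\in U$, they lie in $I_{bc}\cup\{0\}$, and if $c\in U$, they lie in $I_{bc}\cup\{\infty\}$. In both cases there are at most $|I_{bc}|$ increases. Summation gives
\begin{equation}
\#\{\text{rising positions}\}\leq(\nu-2)!\,(K_{2}-m).
\label{I-rising}
\end{equation}

\emph{Triangles.}
Take a directed triangle $a\to b\to c\to a$ and words $\sigma,\rho$ that together list the other vertices. There are $(\nu-2)!\,\Delta$ such choices. They define pairwise disjoint sets of three positions
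\begin{equation}
(\sigma,abc,\rho),\qquad(\sigma,bca,\rho),\qquad(\sigma,cab,\rho).
\label{E-three}
\end{equation}
Rotate the names so that the first of the numbers
\begin{equation*}
F(\sigma,ab,c\rho),\qquad F(\sigma,bc,a\rho),\qquad F(\sigma,ca,b\rho)
\end{equation*}
is the largest. It is positive, because the triangle meets $W$. If $(\sigma,abc,\rho)$ is not blocked, then \eqref{I-extend} yields
\begin{equation*}
F(\sigma a,bc,\rho)>F(\sigma,ab,c\rho)\geq F(\sigma,bc,a\rho),
\end{equation*}
and the position is rising. Thus each set \eqref{E-three} contains a blocked or a rising position. With \eqref{I-blocked} and \eqref{I-rising}, we obtain
\begin{equation}
(\nu-2)!\,\Delta\leq(\nu-2)!\,(K_{2}+K_{3}-m),
\label{I-final}
\end{equation}
and therefore $K\geq m+\Delta$.

\emph{Strict inequality.}
Suppose that there is a cycle as in the second part of the theorem. For an arc $(b,c)$ of this cycle and the empty word $\emptyset$, we have $F(\emptyset,bc,\rho)=\min I_{bc}$ for every $\rho$. Choose consecutive vertices $a,b,c$ on the cycle with $\min I_{ab}$ as large as possible. By \eqref{I-extend}, any position $(\emptyset,abc,\rho)$ is blocked or rising. It belongs to no set \eqref{E-three}, since $(c,a)$ is not an arc. Hence \eqref{I-final} is strict.

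\emph{Additions.}
Let a program have $A$ additions. Whenever a factor of a product is itself a product, replace it by its factors, and then delete the steps on which the output does not depend. Every remaining product is the output or an operand of a sum. The new program has at most $2A+1$ multiplications, so $2A+1\geq N$.
\end{proof}

\section{Tropical optimization problems}
\label{S-TOP}

\subsection{Rank-one objective with full matrices}

We treat \eqref{P-rankone} within a larger family. For $n\geq1$, $l\geq0$ and matrices $\bm{B}$, $\bm{C}$, $\bm{D}$ of sizes $n\times n$, $l\times n$, $n\times l$, consider the problem
\begin{equation}
\min_{\bm{x}\in\mathbb{R}^{n},\,\bm{y}\in\mathbb{R}^{l}}\ \bm{x}^{-}\bm{p}\bm{q}^{-}\bm{x};
\qquad
\bm{B}\bm{x}\leq\bm{x},
\quad
\bm{C}\bm{x}\leq\bm{y},
\quad
\bm{D}\bm{y}\leq\bm{x}.
\label{P-general}
\end{equation}

\begin{theorem}
\label{T-exact}
Let all entries of the data be independent real inputs. Then the multiplicative complexity of problem \eqref{P-general} is exactly
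\begin{equation*}
N(n,l)=\frac{n^{3}+2n}{3}+l\,n(n-1).
\end{equation*}
That of problem \eqref{P-rankone} is exactly $N(n,1)=(n^{3}+3n^{2}-n)/3$.
\end{theorem}
\begin{proof}
Form a network with the vertices $s,t,x_{1},\ldots,x_{n},y_{1},\ldots,y_{l}$ and with $S=\{s\}$, $T=\{t\}$. Its arcs and their weights are
\begin{equation*}
(s,x_{i}):p_{i},
\qquad
(x_{i},t):-q_{i},
\qquad
(x_{j},x_{i}):b_{ij},
\qquad
(x_{j},y_{k}):c_{kj},
\qquad
(y_{k},x_{i}):d_{ik}.
\end{equation*}
The system in Lemma~\ref{L-value} consists of the constraints of \eqref{P-general} and the inequalities $z_{s}\leq\min_{i}(x_{i}-p_{i})$ and $z_{t}\geq\max_{i}(x_{i}-q_{i})$. For fixed $\bm{x}$, the least value of $z_{t}-z_{s}$ is the objective. Hence the minimum in \eqref{P-general} is the value of the network.

Apply Theorem~\ref{T-main} with $W=\{x_{1},\ldots,x_{n}\}$ and $U=\{y_{1},\ldots,y_{l}\}$. We have $m=n(n-1)$. There are $2\binom{n}{3}$ directed triangles within $W$, and $n(n-1)$ through each vertex of $U$. The lower bound is
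\begin{equation*}
n+n(n-1)+2\binom{n}{3}+l\,n(n-1)=N(n,l).
\end{equation*}

For the upper bound, eliminate each $y_{k}$ with $n(n-1)$ multiplications. Then eliminate the vertices $x_{i}$. When $r$ others remain, one elimination takes $(r+1)^{2}-r$ multiplications, and
\begin{equation*}
\sum_{r=0}^{n-1}(r^{2}+r+1)=\frac{n^{3}+2n}{3}.
\end{equation*}

Finally, take $l=1$, $\bm{C}=\bm{h}^{-}$ and $\bm{D}=\bm{g}$. The constraints that involve $y_{1}$ become $g_{i}\leq x_{i}-y_{1}\leq h_{i}$. A common shift of all unknowns changes neither the constraints nor the objective. We can therefore put $y_{1}=0$, which gives \eqref{P-rankone}.
\end{proof}

The evaluation of \eqref{E-theta} described in \cite{KG} uses the Floyd--Warshall algorithm and two sequences of matrix-vector products. It takes $3n^{3}+O(n^{2})$ multiplications, which is asymptotically nine times the optimum.

\subsection{Rank-one objective with sparse matrices}

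Let $\Gamma$ be a simple undirected graph on $\{1,\ldots,n\}$. Suppose that $b_{ij}$ and $b_{ji}$ are independent real inputs for each edge $ij$, and that all other entries of $\bm{B}$ are $-\infty$. In scheduling terms, each linked pair of activities has a minimum and a maximum lag.

A graph is \emph{chordal} if each of its cycles of length at least four has a chord. The vertices of a chordal graph can be ordered so that the later neighbours of every vertex are pairwise adjacent \cite{Rose}.

\begin{theorem}
\label{T-sparse}
Let $\bm{B}$ have the pattern of a graph $\Gamma$ with $e$ edges and $k$ triangles. Then the multiplicative complexity of minimizing $\bm{x}^{-}\bm{p}\bm{q}^{-}\bm{x}$ subject to $\bm{B}\bm{x}\leq\bm{x}$ is at least $n+2e+2k$. Equality holds if and only if $\Gamma$ is chordal.
\end{theorem}
\begin{proof}
Use the preceding network with $l=0$, keeping an arc $(x_{j},x_{i})$ only if $ij$ is an edge. Theorem~\ref{T-main} applies with $m=2e$ and $\Delta=2k$. If $\Gamma$ is not chordal, either orientation of a chordless cycle of length at least four makes the bound strict.

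If $\Gamma$ is chordal, eliminate its vertices in the order described above. No new arcs appear between the vertices $x_{i}$. A vertex with $r$ later neighbours takes $1+2r+2\binom{r}{2}$ multiplications. The sums of $r$ and of $\binom{r}{2}$ over all vertices are $e$ and $k$, which gives $n+2e+2k$.
\end{proof}

\section{Complexity of project scheduling problems}
\label{S-CPSP}

The solution in \cite{KG} begins by forming $\bm{R}=\bm{B}\oplus\bm{D}\bm{C}$, at a cost of $n^{3}$ multiplications. Since the minimum is a single number, one might hope to avoid this cost by applying $\bm{C}$ and $\bm{D}$ only to vectors. The next result shows that no program can save on its leading term.

\begin{theorem}
\label{T-scheduling}
Let $n\geq3$, put $r=n-2$, and let $M$ be the multiplicative complexity of the makespan problem or of the deviation problem. If all data in \eqref{E-constraints} are independent real inputs, then
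\begin{equation*}
\frac{4r^{3}-r}{3}\leq M\leq\frac{4n^{3}}{3}+3n^{2}.
\end{equation*}
If the off-diagonal entries of $\bm{C}$ are instead fixed at $-\infty$, then
\begin{equation*}
\frac{r^{3}+2r}{3}\leq M\leq\frac{n^{3}}{3}+3n^{2}.
\end{equation*}
\end{theorem}
\begin{proof}
We may replace $\bm{C}\bm{x}=\bm{y}$ by $\bm{C}\bm{x}\leq\bm{y}$. Indeed, lowering $\bm{y}$ to $\bm{C}\bm{x}$ preserves the other constraints and increases neither objective.

Take the vertices $x_{i}$ and $y_{i}$, with the arcs defined by $\bm{B}$, $\bm{C}$, $\bm{D}$ as before. Add a time origin $o$ and the arcs
\begin{equation*}
(o,x_{i}):g_{i},
\qquad
(x_{i},o):-h_{i},
\qquad
(y_{i},o):-f_{i}.
\end{equation*}
Let $S$ be the set of start vertices $x_{i}$. Let $T$ be the set of finish vertices $y_{i}$ for the makespan, and let $T=S$ for the deviation. A common shift makes $z_{o}=0$, so Lemma~\ref{L-value} identifies the minimum with the value of this network.

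For full matrices, apply Theorem~\ref{T-main} with $s=x_{1}$, with $t=y_{n}$ or $t=x_{n}$ respectively, and with
\begin{equation*}
W=\{x_{2},\ldots,x_{n-1}\},
\qquad
U=\{y_{1},\ldots,y_{n-1}\}.
\end{equation*}
The count in Theorem~\ref{T-exact} gives $M\geq N(r,r+1)=(4r^{3}-r)/3$.

For diagonal $\bm{C}$, substitute $c_{ii}=0$, $\bm{D}=\bm{B}$ and $\bm{f}=\bm{h}$ in a program for either problem. It then outputs the value of the network on $o,x_{1},\ldots,x_{n}$ with $T=S$. Taking $s=x_{1}$, $t=x_{n}$, the same $W$ and $U=\emptyset$ gives $M\geq N(r,0)$.

For the upper bounds, add a new source joined to $S$ and a new sink joined from $T$ by arcs of weight $0$. Eliminating a finish vertex takes at most $n(n+2)$ multiplications, or at most $n+2$ if $\bm{C}$ is diagonal. The origin and the start vertices then take at most $N(n,1)$. Adding these numbers gives the stated bounds.
\end{proof}

For full matrices, the procedure of \cite{KG} evaluates either minimum with $4n^{3}+O(n^{2})$ multiplications. This is asymptotically three times the optimum.

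\section{Application to vaccination scheduling}
\label{S-AVS}

In the vaccination model of \cite{KG}, the matrix $\bm{C}$ is diagonal and contains the durations of the sessions. By Theorem~\ref{T-scheduling}, a program that finds the minimum makespan for arbitrary consistent real data of this form needs $n^{3}/3+O(n^{2})$ multiplications, and that many suffice. If the linked pairs of sessions are known in advance, Theorem~\ref{T-sparse} measures the saving for the underlying rank-one problem.

\begin{example}
In the five-session example of \cite{KG}, the matrix $\bm{R}$ links the pairs
\begin{equation*}
12,\quad 13,\quad 14,\quad 25,\quad 34,\quad 35,\quad 45.
\end{equation*}
Suppose that we want one program for all consistent two-sided lags on these pairs and all real vectors $\bm{p}$, $\bm{q}$, without box constraints. The graph has seven edges, the two triangles $134$ and $345$, and the chordless cycle $1,2,5,3$. More than $5+14+4=23$ multiplications are needed.

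Linking sessions $1$ and $5$ as well gives a chordal graph with eight edges and five triangles. Its complexity is exactly $5+16+10=31$, attained by eliminating session $2$ first. If all pairs are linked, the complexity is $N(5,0)=45$. With box constraints added, it is $N(5,1)=65$.
\end{example}

\section{Conclusions}
\label{S-C}

For max-plus straight-line programs, we have found the exact number of multiplications needed to evaluate the minimum in the rank-one problem of \cite{KG}. We have also found it for chordal patterns without box constraints, and determined its leading term for both scheduling problems. In each case, Gaussian elimination attains the bound.

The results have three limits. First, the number of additions is determined only within a factor of about two, since elimination uses at most one addition per multiplication. Second, the proof needs lags of both signs, and gives no bound for programs that are correct only for nonpositive lags. Third, the model excludes branching, inversion and roots. The exclusion of branching is essential. By Lemma~\ref{L-value}, each minimum is a single-source shortest path problem with real weights, which randomized algorithms solve in time $n^{2+o(1)}$ \cite{LLZ,KS}. We do not know whether the exact counts remain valid when positive real powers are allowed, as in the circuits of \cite{HS}.

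\end{document}
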